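# The Exact Rate of Policy Improvement for Merton's Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Dong, Jia and Zhou learn Merton's strategy in an incomplete one-factor market by a method that rests on a policy improvement theorem. We determine how much improvement can be guaranteed when each step is carried out exactly. The loss of a policy is the logarithm of the ratio of the optimal certainty equivalent to its own. Let $\gamma$ be the relative risk aversion and $\rho\neq0$ the stock–factor correlation. If $\gamma>1$ and the value functions are classical solutions, one step multiplies the loss by at most $\kappa=(1-1/\gamma)\rho^2$, at every horizon and temperature. Our main result is a matching lower bound: no method that forms linear combinations of earlier policies and their improvements can guarantee a factor below $\kappa^k$ after $k$ steps. The coefficients may be any real numbers fixed in advance, or may be picked from a fixed finite set with full knowledge of the market. The hard markets have smooth bounded coefficients and a large initial loss. If $\gamma<1$, no such method guarantees a factor below one in any fixed number of steps, and the worst-case number of plain steps needed to halve a large loss is proportional to that loss. For smooth bounded markets we also find the exact worst case of one step at every level of loss.

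## 1. Introduction

In Merton's (1969) problem with stochastic investment opportunities, the optimal portfolio depends on the value function through a hedging term. Actor-critic methods deal with this by alternation: they evaluate the current policy, then hedge according to its value function. Dai et al. (2023) show how to do so from data with Gaussian policies. Their Theorem 2 states that a step never lowers expected utility. Their convergence rate concerns the Black–Scholes market, where a single exact step already gives the optimum.

This leaves two questions for markets with a factor. How much does a step achieve when almost nothing is known about the market? And can momentum, averaging or extrapolation achieve more? A model-free investor needs answers that do not involve the unknown coefficient functions.

Both answers are expressed through the number

$$\kappa=\Big(1-\frac1\gamma\Big)\rho^2 .$$

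For $\gamma>1$, each exact step multiplies the logarithmic wealth loss by at most $\kappa$, provided that the value functions are classical solutions (Theorem 1). Over smooth bounded markets, the worst case of one step at a given level of loss is one step of Newton's method for the scalar equation $s^{1-\kappa}=1$ (Theorem 2).

The main result, Theorem 3, shows that the rate $\kappa^k$ cannot be improved for any $k$, either by a better analysis or by a better linear scheme. Given a number of steps and a finite set of admissible coefficients, we construct one market that is hard for all the resulting schemes simultaneously. Plain policy improvement is therefore minimax optimal among these schemes, with the exact constant.

The picture changes abruptly at $\gamma=1$. The best guaranteed factor tends to zero as $\gamma\downarrow1$, but it equals one for every $\gamma<1$ when $\rho\ne0$ (Theorem 4).

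All results concern exact evaluation and improvement, and so describe what remains after sampling and approximation errors are removed. The multi-step lower bounds use a large initial loss, which corresponds to a long horizon or large Sharpe ratios.

### Related Literature

Policy improvement goes back to Howard (1960), and its link with Newton's method is developed by Puterman and Brumelle (1979). For controlled diffusions, Kerimkulov et al. (2020) prove geometric convergence and Ma et al. (2024) prove super-exponential convergence with entropy regularization. Miao (2026) treats controlled volatility. The constants in the rate estimates depend on the horizon and on coefficient bounds. In portfolio choice, Nguyen and Nkuize (2026) study a policy improvement sequence under stochastic volatility and constraints. Huh et al. (2026) bound the Lipschitz constant of the improvement operator under a gradient-sensitivity assumption, and note that it vanishes when $\rho=0$. We know of no earlier exact rate for this operator, nor of a lower bound for its accelerations.

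Lower bounds for policy iteration in finite Markov decision processes count steps in terms of the number of states (Fearnley 2010, Zhong and Ye 2026). Our formulation instead follows the oracle bounds of Nemirovsky and Yudin (1983), which Goyal and Grand-Clément (2023) adapt to value iteration. The closest result in spirit is that of Guille-Escuret et al. (2022), who show that gradient descent is exactly optimal under a restricted secant inequality and an error bound. The distance estimate in our Lemma 5 uses the same Pythagorean geometry. Their adversary can prescribe gradients independently at different points, whereas all our value functions must come from one market driven by one scalar factor.

The construction borrows two further ideas. Lemma 4 enlarges the set of controllable directions by fast oscillations, as in the saturation method of Agrachev and Sarychev (2005). The explicit solution (B4) is built on the tangential planar martingale known from motion by curvature (Soner and Touzi 2003, Larsson and Ruf 2021).

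The number $1/(1-\kappa)$ is the distortion power with which Zariphopoulou (2001) linearizes the Hamilton–Jacobi–Bellman (HJB) equation. The cost of ignoring hedging has been studied in specific models by Campbell and Viceira (1999) and Guasoni and Robertson (2012), among others. Corollary 1 gives its worst case over models.

Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to the myopic policy, and Section 5 concludes. Proofs are in the appendix.

## 2. Problem Formulation

Subscripts $t,\tau,x$ denote partial derivatives. We write $C_b^\infty$ for the smooth functions on $[0,T]\times\mathbb R$ that are bounded together with all their derivatives. The horizon $T>0$, the risk aversion $1\ne\gamma>0$ and the correlation $\rho\in(-1,1)$ are fixed. We assume $\rho\neq0$, since otherwise one step gives the optimum. Thus $\kappa\in(0,1)$ if $\gamma>1$, and $\kappa<0$ if $\gamma<1$.

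### 2.1. Market Environment and Value Functions

We use the model of Dai et al. (2023) in discounted units:

$$\frac{dS_t}{S_t}=\mu\,dt+\sigma\,dB_t,\qquad dX_t=m\,dt+\nu\big(\rho\,dB_t+\sqrt{1-\rho^2}\,d\tilde B_t\big).$$

Here $B,\tilde B$ are independent Brownian motions, and $\mu,\sigma>0,m,\nu$ are continuous functions of $(t,X_t)$. The system has a unique weak solution, and $X$ stays in an open interval. The Sharpe ratio is $\theta=\mu/\sigma$.

A policy is a continuous function $u(t,x)$, with wealth $dW^u/W^u=u\,dS/S$. The policy $u=0$ is called *cash*. For utility $(w^{1-\gamma}-1)/(1-\gamma)$, the value of $u$ is determined by

$$e^{\varphi^u(t,x)}=\mathbb E\big[(W^u_T)^{1-\gamma}\mid W^u_t=1,\ X_t=x\big].$$

Let $\varphi^*$ be the corresponding function for the optimal value. For $\varphi\in C^{1,2}$, put

$$u[\varphi]=\frac{\theta+\rho\nu\varphi_x}{\gamma\sigma},\qquad \mathcal H[\varphi]=\varphi_t+m\varphi_x+\frac{\nu^2}2(\varphi_{xx}+\varphi_x^2)+\frac{1-\gamma}{2\gamma}(\theta+\rho\nu\varphi_x)^2,$$

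$$\mathcal H^u[\varphi]=\mathcal H[\varphi]+\frac{\gamma(\gamma-1)}2\sigma^2\big(u-u[\varphi]\big)^2 .$$

By Itô's formula, $(W_t^u)^{1-\gamma}e^{\varphi(t,X_t)}$ has relative drift $\mathcal H^u[\varphi]$. We call $\varphi^u$ *classical* if it is $C^{1,2}$ up to time $T$ and $\mathcal H^u[\varphi^u]=0$. We call $\varphi^*$ classical if it is equally smooth and $\mathcal H[\varphi^*]=0$. We write $u^*=u[\varphi^*]$.

A market is *regular* if $\mu,\sigma,1/\sigma,m,\nu\in C_b^\infty$, and a policy is regular if it belongs to $C_b^\infty$. In this case the equations for $e^{\varphi^u}$ and $e^{(1-\kappa)\varphi^*}$ are linear with $C_b^\infty$ coefficients. The Feynman–Kac formula, smoothness of stochastic flows and the usual verification argument show that $\varphi^u$ and $\varphi^*$ are the unique $C_b^\infty$ solutions vanishing at $T$, and that $u^*$ is optimal. No ellipticity is needed.

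### 2.2. Policy Improvement and Its Accelerations

The improvement step and the loss are

$$\mathcal Iu=u[\varphi^u],\qquad \ell^u=\frac{\varphi^u-\varphi^*}{\gamma-1}\ge0,\qquad \bar\ell^u=\sup_{t,x}\ell^u(t,x).$$

By Theorem 2 of Dai et al. (2023), improving the Gaussian policy with mean $u$ and variance $\lambda/(\gamma\sigma^2)$ replaces its mean by $\mathcal Iu$. The equivalent relative wealth loss (ERWL) of that Gaussian policy is $1-\exp\{-\ell^u(0,x)-\lambda T/2\}$. Our results thus apply at every temperature $\lambda$.

**Definition 1.** Let $\Lambda\subset\mathbb R$. A *$\Lambda$-scheme* is a sequence of policies satisfying

$$u_k=u_0+\sum_{j<k}a_{kj}\,(\mathcal Iu_j-u_j),\qquad a_{kj}\in\Lambda. \tag{1}$$

Plain policy improvement, $u_k=\mathcal Iu_{k-1}$, is the case $a_{kj}\equiv1$. Every affine combination of $u_j,\mathcal Iu_j$, $j<k$, with constant coefficients has the form (1). When $u_0$ is cash, so does every linear combination. This includes damping, over-relaxation, averaging and momentum.

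### 2.3. An Auxiliary Problem for the Policy Error

Call $y=\gamma\sigma(u-u^*)/\rho$ the *error* of $u$, and define

$$q(y,z)=(1-\kappa)z^2+\kappa(z-y)^2=(z-\kappa y)^2+\kappa(1-\kappa)y^2 .$$

**Lemma 1.** *Suppose that $\varphi^*$ is classical, and let $b=m+\nu^2\varphi^*_x+(1-\gamma)\rho\nu\sigma u^*$.*

*(i) If $u$ has error $y$, then for every $D\in C^{1,2}$,*

$$\mathcal H^u[\varphi^*+D]=D_t+bD_x+\tfrac12\nu^2D_{xx}+\tfrac12q(y,\nu D_x). \tag{2}$$

*If $\varphi^u$ is classical, then (2) vanishes for $D=(\gamma-1)\ell^u$, and $\mathcal Iu$ has error $\nu D_x$.*

*(ii) For any $\nu,y\in C_b^\infty$ there is a regular market with this $\nu$ in which $b=0$ and cash has error $y$.*

Part (ii) reduces the design of a hard market to the choice of two functions.

## 3. Theoretical Analysis

### 3.1. The Gain from One Step

**Theorem 1.** *Let $\gamma>1$. If $\varphi^u$ and $\varphi^*$ are classical, then*

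$$\ell^{\mathcal Iu}(t,x)\le\kappa\,\ell^u(t,x)\quad\text{for all }(t,x).$$

*In particular, in a regular market, plain policy improvement from any regular $u_0$ satisfies $\ell^{u_k}\le\kappa^k\ell^{u_0}$.*

The one-step inequality needs no bound on the coefficients and no mixing condition. If the initial loss is bounded, more can be said. Let

$$G(s)=\frac{s^\kappa-\kappa s}{1-\kappa},\qquad \Phi(K)=\frac1{1-\gamma}\log G\big(e^{(1-\gamma)K}\big).$$

The function $G$ is the Newton map of the equation $s^{1-\kappa}=1$.

**Theorem 2.** *For every $\gamma\ne1$ and $K>0$, the supremum of $\bar\ell^{\mathcal Iu}$ over all regular markets and all regular policies with $\bar\ell^u\le K$ equals $\Phi(K)$.*

As $K\to0$, we have $\Phi(K)\sim\frac12\kappa(\gamma-1)K^2$, so convergence in a fixed regular market is eventually quadratic. As $K\to\infty$, we have $\Phi(K)=\kappa K+O(1)$ if $\gamma>1$, and $\Phi(K)=K+O(1)$ if $\gamma<1$.

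### 3.2. The Impossibility of Acceleration

Sharpness for one step does not imply sharpness for two. The first policy is arbitrary, whereas all later ones are built from value functions. The next theorem shows that this gives no advantage.

**Theorem 3.** *Let $\gamma>1$. For every $N\ge1$, every finite $\Lambda\subset\mathbb R$ and every $\delta\in(0,1)$, there is a regular market in which every $\Lambda$-scheme started from cash satisfies*

$$\ell^{u_k}(0,x)\ge(1-\delta)\,\kappa^k\,\ell^{u_0}(0,x)>0\qquad\text{for all }k\le N,\ x\in\mathbb R .$$

The market is chosen before the coefficients $a_{kj}$. The theorem therefore covers line searches and Anderson-type rules whose coefficients in (1) are rounded to a fixed finite set. It also covers any real coefficients fixed in advance, by taking $\Lambda$ to be the set of their values. Together with Theorem 1, it gives for every finite $\Lambda\ni1$

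$$\sup_{\text{regular markets}}\ \min_{\Lambda\text{-schemes from cash}}\ \frac{\ell^{u_N}(0,x)}{\ell^{u_0}(0,x)}=\Big[\Big(1-\frac1\gamma\Big)\rho^2\Big]^N,$$

where markets with $\ell^{u_0}(0,x)=0$ are excluded.

**Informal analysis: a rotating error.** Write $\kappa=\cos^2\omega$. If $y=\cos x$ and $z=\sqrt\kappa\cos(x\pm\omega)$, then $q(y,z)$ is the constant $\kappa(1-\kappa)$. For a slowly moving factor, (2) then suggests that improvement turns a sinusoidal error into a shifted sinusoid, smaller by exactly $\sqrt\kappa$. Extrapolation could cancel a known shift, but not one whose direction varies from period to period.

The obstacle is the terminal condition. The value functions of all the policies must oscillate in prescribed ways, yet they all vanish at $T$, and only the error of the first policy can be chosen. The formal proof shows that oscillations of size $\sqrt L$ can be prepared at a loss of order $\sqrt L$. They then sustain the rotation while a loss of order $L$ accumulates.

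### 3.3. The Impact of Risk Aversion below One

**Theorem 4.** *Let $\gamma<1$ and $\beta=-\kappa/(1-\kappa)\in(0,1)$.*

*(i) For every $N\ge1$, finite $\Lambda$ and $\delta\in(0,1)$, there is a regular market in which every $\Lambda$-scheme started from cash satisfies $\ell^{u_k}(0,0)\ge(1-\delta)\bar\ell^{u_0}>0$ for all $k\le N$.*

*(ii) For every $K>0$, there is a regular market in which plain policy improvement from cash satisfies $\bar\ell^{u_0}\le K$ and*

$$\ell^{u_k}(0,0)\ge K-\frac{8k+2}{(1-\gamma)|\kappa|}\qquad\text{for all }k .$$

*(iii) In every regular market, plain policy improvement from a regular $u_0$ with $\bar\ell^{u_0}\le K$ satisfies*

$$(1-\gamma)\bar\ell^{u_k}\le\log\big(1+\beta^ke^{(1-\gamma)K}\big).$$

By (ii) and (iii), reducing the loss from $K$ to $K/2$ takes order $K$ steps in the worst case as $K\to\infty$. For $\gamma>1$, it takes at most $\lceil\log2/\log(1/\kappa)\rceil$ steps. In the example behind (i) and (ii), every policy is almost a fixed point of $\mathcal I$ outside an interval of factor values. Each step widens that interval by only a bounded factor.

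## 4. The Myopic Policy and a Market with Stochastic Volatility

Improving cash gives the myopic policy $\mu/(\gamma\sigma^2)$. Let $c^{\rm my}$ and $c^*$ be the logarithms of the myopic and optimal certainty equivalents, per unit of initial wealth and in excess of cash.

**Corollary 1.** *If $\gamma>1$ and $\varphi^*$ is classical, then $c^{\rm my}\ge(1-\kappa)c^*$. No larger constant is valid in all regular markets. If $\gamma<1$, no positive constant is valid in all regular markets.*

The inequality in this special case can also be read off from Zariphopoulou's representation of $\varphi^*$.

Dai et al. (2023) simulate a model of Liu (2007), in which $\varphi^*$ is affine in the factor and hence classical. Their values $\gamma=3$ and $\rho=0.5241$ give $\kappa<0.184$. At any horizon, the myopic policy therefore retains more than 81% of $c^*$. In any regular market with the same $\gamma$ and $\rho$, Theorem 2 turns a worst-state ERWL of 50% for the mean policy into less than 5.5% after one step and less than 0.06% after two.

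## 5. Conclusions

For $\gamma>1$, the policy improvement theorem for Merton's problem can be strengthened to a contraction by $(1-1/\gamma)\rho^2$. This factor is exact for any number of steps and is optimal among the linear schemes considered. For $\gamma<1$ there is no contraction that is uniform over markets.

Some questions remain. Theorem 3 does not cover coefficients chosen adaptively from a continuum, or coefficients that depend on the state. Theorem 4 counts steps in terms of the initial loss, and we do not know the worst-case count in terms of $T\sup\theta^2$. It would also be useful to combine Theorem 1 with the sampling error of a data-driven critic.

## Appendix A. The Error System of a Family of Schemes

Fix $N$ and a finite $\Lambda$. The coefficient arrays in (1) with at most $N$ rows form a finite tree $J$. Its root $0$ is the empty array, and the depth $|j|$ of a node is its number of rows. Write $l\prec j$ if $l$ is a strict ancestor of $j$. Each node defines a policy $u_j$, starting from cash.

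For $y\in\mathbb C$ and $z\in\mathbb C^J$, define recursively

$$Y_j(y,z)=y+\sum_{l\prec j}a_{jl}\big(z_l-Y_l(y,z)\big),\qquad Q_j(y,z)=q\big(Y_j(y,z),z_j\big),$$

where $(a_{jl})$ is the last row of $j$. The form $Y_j$ is linear with real coefficients, involves only $y$ and the $z_l$ with $l\prec j$, and satisfies $Y_j(1,\mathbf 1)=1$.

Take the market that Lemma 1(ii) associates with $(\nu,y)$, and put $D_j=(\gamma-1)\ell^{u_j}$ and $z=\nu D_x$. By Lemma 1(i) and induction on depth, $u_j$ has error $Y_j(y,z)$ and

$$D_t+\tfrac12\nu^2D_{xx}+\tfrac12Q(y,\nu D_x)=0,\qquad D(T,\cdot)=0. \tag{A1}$$

We use three properties of this system.

*Solvability.* Given the components at the ancestors of $j$, the function $F=e^{D_j}$ solves the linear equation

$$F_t+\tfrac12\nu^2F_{xx}-\kappa\nu Y_jF_x+\tfrac\kappa2Y_j^2F=0. \tag{A2}$$

So (A1) has a unique $C_b^\infty$ solution, and the same holds for any smooth terminal data that are bounded with all their derivatives.

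*Time change.* The spatial terms of (A1) are homogeneous of degree two in $(\nu,y)$. Running the clock at speed $\chi(t)^2$ and multiplying $(\nu,y)$ by $\chi(t)$ only reparametrizes the solution. In particular, any horizon can be rescaled to $T$.

*Representation.* When working with (A1), we let $X$ denote the auxiliary diffusion $dX=\nu\,dB$, and put

$$\Xi_t(Y)=\exp\Big\{-\kappa\int_0^tY\,dB+\frac{\kappa(1-\kappa)}2\int_0^tY^2\,ds\Big\}.$$

With $\mathcal E$ the stochastic exponential, Itô's formula and the second expression for $q$ give

$$\Xi_t(Y_j)\,e^{D_j(t,X_t)}=e^{D_j(0,X_0)}\,\mathcal E\Big(\int(z_j-\kappa Y_j)\,dB\Big)_t . \tag{A3}$$

The integrand is bounded, so this is a martingale.

## Appendix B. Proof of Statements

### B.1. Proof of Lemma 1

(i) Expanding $\mathcal H$ around $\varphi^*$ gives

$$\mathcal H[\varphi^*+D]=D_t+bD_x+\tfrac12\nu^2D_{xx}+\tfrac12(1-\kappa)\nu^2D_x^2 .$$

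The policy $u[\varphi^*+D]$ has error $\nu D_x$. Hence the extra term in $\mathcal H^u$ equals $\frac\kappa2(y-\nu D_x)^2$.

(ii) Let $D$ solve $D_t+\frac12\nu^2D_{xx}+\frac12q(y,\nu D_x)=0$ with $D(T,\cdot)=0$. This equation is linear in $e^D$. Put $z=\nu D_x$ and

$$\sigma=1,\qquad\mu=\rho(z-y),\qquad m=\nu(z-\kappa y).$$

Then

$$\mathcal H[-D]=\tfrac12q(y,z)-z(z-\kappa y)+\tfrac12z^2-\tfrac\kappa2y^2=0 .$$

So $\varphi^*=-D$ and $u^*=-\rho y/\gamma$. Cash has error $y$, and $b=m-\nu z+\kappa\nu y=0$. ∎

### B.2. Proof of Theorem 1

Let $u$ have error $y$. Put $D=\varphi^u-\varphi^*$, $z=\nu D_x$ and $\tilde u=\mathcal Iu$. By Lemma 1(i), for any constant $c$,

$$\mathcal H^{\tilde u}[\varphi^*+cD]=\tfrac12\big[q(z,cz)-c\,q(y,z)\big]=\tfrac12(c-1)(c-\kappa)z^2-\tfrac12c\kappa(z-y)^2 . \tag{B1}$$

For $c=\kappa$ this is nonpositive. Thus $(W^{\tilde u})^{1-\gamma}e^{\varphi^*+\kappa D}$ is a positive local supermartingale, hence a supermartingale. Its terminal value is $(W_T^{\tilde u})^{1-\gamma}$, so $\varphi^{\tilde u}\le\varphi^*+\kappa D$. Subtract $\varphi^*$ and divide by $\gamma-1$. In a regular market $\mathcal I$ preserves regularity, so the bound can be iterated. ∎

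### B.3. Proof of Theorem 2

We first show that stationary solutions of (A1) can be approximated by markets.

**Lemma 2.** *Let $h$ and $\psi=(\psi_j)_{j\in J}$ be smooth on $[-L,L]$, with $\psi''+Q(h,\psi')=0$ and $\psi(\pm L)=0$. Suppose that $\gamma<1$ or $N=1$. For every $\delta>0$ there is a regular market in which*

$$\bar\ell^{u_0}\le\max_x\frac{\psi_0(x)}{\gamma-1},\qquad \ell^{u_j}(0,0)\ge\frac{\psi_j(0)}{\gamma-1}-\delta\quad(j\in J).$$

*Proof.* Choose a smooth $\nu(x)\geq0$ that is positive exactly on $(-L,L)$, and let $y=\nu h$. Let $D^n$ solve (A1) with horizon $n$. After rescaling time, it suffices to prove the assertions for $D^n$ with $n$ large.

Started in $(-L,L)$, the process $X$ is a bounded martingale. Hence $\int_0^\infty\nu(X)^2dt<\infty$ and $X_\infty=\pm L$. Put $z=\nu\psi'$, $Y_j=Y_j(y,z)$ and $Z^j_t=\Xi_t(Y_j)e^{\psi_j(X_t)}$. As in (A3), $Z^j$ is a multiple of $\mathcal E(\int g(X)\,dX)$ for a bounded function $g$. Up to a time change, $X$ is a Brownian motion stopped on leaving $(-L,L)$, and adding a bounded drift keeps this exit time finite. By Girsanov's theorem, $Z^j$ is a uniformly integrable martingale. Its limit is $\Xi_\infty(Y_j)>0$.

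The function $e^{(1-\kappa)\psi_0}$ is concave if $\kappa>0$ and convex if $\kappa<0$, so $\kappa\psi_0\ge0$. Compare

$$e^{D_0^n(t,x)}=\mathbb E_x\,\Xi_{n-t}(y)\quad\text{with}\quad e^{\psi_0(x)}=\mathbb E_x\big[\Xi_{n-t}(y)e^{\psi_0(X_{n-t})}\big].$$

This gives $D_0^n/(\gamma-1)\le\psi_0/(\gamma-1)$ on $(-L,L)$. Elsewhere $D_0^n=0$. The first assertion follows.

Now let $X_0=0$. Let $Y^n_j,z^n_j$ be the processes associated with $D^n$, extended by zero after time $n$. Suppose that

$$\int_0^\infty(Y_j^n-Y_j)^2dt\to0\quad\text{in probability}, \tag{B2}$$

as is the case at the root. Then $\Xi_\infty(Y^n_j)\to\Xi_\infty(Y_j)$ in probability, and Fatou's lemma gives $\liminf D^n_j(0,0)\ge\psi_j(0)$.

If the variables $\Xi_\infty(Y^n_j)$ are uniformly integrable, they converge in $L^1$, and so $D^n_j(0,0)\to\psi_j(0)$. By Doob's inequality, the continuous martingales (A3) then converge to $Z^j$ uniformly in probability. The quadratic variation of the difference therefore tends to zero in probability. Since $\inf_tZ^j_t>0$, it follows that $\int_0^\infty(z_j^n-z_j)^2dt\to0$ in probability. Once this is known at all strict ancestors of a node, (B2) holds at that node.

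If $\gamma<1$, uniform integrability holds at every node, because $\Xi(Y)^{1/\beta}=\mathcal E((1-\kappa)\int Y\,dB)$ with $\beta=-\kappa/(1-\kappa)\in(0,1)$. If $\gamma>1$, it holds at the root, because $\Xi_n(y)\le Z_n^0$. Fatou's bound then suffices at depth one. ∎

*Upper bound in Theorem 2.* Use the notation of B.2, and put

$$s=e^{(1-\gamma)K},\qquad F=e^{\varphi^*}G(se^D)/G(s).$$

Then $F(T,\cdot)=1$, and $F$ is a linear combination of $e^{\varphi^*+\kappa D}$ and $e^{\varphi^*+D}$. By (B1) with $c=\kappa$ and $c=1$, the drift of $(W^{\tilde u})^{1-\gamma}F$ is a nonnegative multiple of $se^D-(se^D)^\kappa$. By regularity, its local martingale part is a martingale.

If $\gamma>1$, then $se^D\le1$, and $0<G\le1$ on $(0,1]$. The drift is nonpositive, so $e^{\varphi^{\tilde u}}\le F\le e^{\varphi^*}/G(s)$. If $\gamma<1$, then $se^D\ge1$, and $G\ge1$ on $[1,\infty)$, so both inequalities are reversed. In either case $\ell^{\tilde u}\le\Phi(K)$.

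*Lower bound in Theorem 2.* Take $N=1$, $\Lambda=\{1\}$ and $L=1$. For $\varepsilon\ge0$, let

$$f(x)=s^{\kappa-1}+(1-s^{\kappa-1})\frac{\sqrt{x^2+\varepsilon^2}-\varepsilon}{\sqrt{1+\varepsilon^2}-\varepsilon},\qquad\psi_0=\frac{\log f}{1-\kappa}.$$

Then $\psi_0(\pm1)=0$, and $\psi_0/(\gamma-1)$ has maximum $K$ at $0$. For $\varepsilon>0$ we have $\kappa f''<0$. Hence

$$h=\psi_0'+\sqrt{-f''/(\kappa(1-\kappa)f)}$$

is smooth, and $\psi_0''+q(h,\psi_0')=0$.

Let $F_\varepsilon$ be the even solution of

$$F''-2\kappa\psi_0'F'+\kappa(\psi_0')^2F=0,\qquad F(0)=1,\quad F'(0)=0 .$$

For $\varepsilon=0$, both $e^{\psi_0}$ and $e^{\kappa\psi_0}$ solve this equation on $[0,1]$. Since $G(1)=1$ and $G'(1)=0$, we get $F_0=G(se^{\psi_0})>0$.

As $\varepsilon\to0$, the coefficients converge boundedly on $(0,1]$, so $F_\varepsilon\to F_0$ uniformly. For small $\varepsilon$, the function $\psi_1=\log(F_\varepsilon/F_\varepsilon(1))$ is therefore well defined. It solves $\psi_1''+q(\psi_0',\psi_1')=0$, and $\psi_1(0)/(\gamma-1)\to\Phi(K)$. Apply Lemma 2. ∎

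### B.4. Proof of Theorem 3

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *control* is a pair of smooth functions $\nu(\tau)$ and $y(\tau,x)$, where $x\in\mathbb T$ and $\tau$ is time to maturity. System (A1) becomes

$$D_\tau=\tfrac12\nu^2D_{xx}+\tfrac12Q(y,\nu D_x). \tag{B3}$$

Call a profile $\mathbb T\to\mathbb R^J$ *reachable* if it is the final value of a solution started from $0$. By a time change, any control can be made to vanish near the ends of its interval. Controls can therefore be concatenated, and every reachable profile is reachable at time $T$. Let $\mathcal R$ be the closure of the reachable profiles in the uniform norm $\|\cdot\|$.

We need three lemmas. The first allows us to work with approximate solutions.

**Lemma 3.** *Let $(\nu^n,y^n)$ be controls on a fixed interval $[0,\tau_1]$. Let $\hat D^n$ be smooth functions that satisfy (B3) up to a residual tending uniformly to zero. Suppose that $y^n$ and $\nu^n\hat D^n_x$ are uniformly bounded and that $\hat D^n(0,\cdot)\in\mathcal R$. Then $\operatorname{dist}(\hat D^n(\tau_1,\cdot),\mathcal R)\to0$. In particular, a smooth exact solution that starts in $\mathcal R$ stays in $\mathcal R$.*

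*Proof.* Let $D^n$ be the exact solution with the same control, started from a reachable profile within $1/n$ of $\hat D^n(0,\cdot)$. It suffices to show that $D^n-\hat D^n\to0$ uniformly.

Drop the index $n$ and return to calendar time with horizon $\tau_1$. Mark the quantities computed from $\hat D$ with hats, and set

$$\|h\|_*^2=\sup_{t,x}\mathbb E_{t,x}\int_t^{\tau_1}h(s,X_s)^2\,ds .$$

We use Khas'minskii's (1959) lemma: if $c>0$ and $c\|h\|_*^2<1$, then $\mathbb E_{t,x}\exp(c\int_t^{\tau_1} h^2ds)\le(1-c\|h\|_*^2)^{-1}$.

We prove by induction on depth that $\|D_j-\hat D_j\|+\|z_j-\hat z_j\|_*\to0$. The induction hypothesis gives $\|h\|_*\to0$ for $h=Y_j-\hat Y_j$. At the root, $h=0$. Apply (A3) to $D_j$, and apply it with the residual included to $\hat D_j$. Uniformly in $(t,x)$, we obtain

$$e^{(D_j-\hat D_j)(t,x)}=(1+o(1))\,\mathbb E_{t,x}[Ze^\Gamma],$$

where, with all integrals taken over $[t,\tau_1]$,

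$$Z=\mathcal E\Big(\int(\hat z_j-\kappa\hat Y_j)\,dB\Big),\qquad\Gamma=-\kappa\int h\,dB+\kappa(1-\kappa)\int\big(\hat Y_jh+\tfrac12h^2\big)ds .$$

Since $\hat z_j$ and $\hat Y_j$ are uniformly bounded, $Z$ has mean one and is bounded in $L^2$. Also, $\Gamma\to0$ in $L^1$ uniformly in $(t,x)$. By Cauchy–Schwarz and Khas'minskii's lemma, $\mathbb E_{t,x}e^{4\Gamma}$ is uniformly bounded for large $n$. Thus $e^\Gamma\to1$ in $L^2$, and $d:=\|D_j-\hat D_j\|\to0$.

Itô's formula for $(D_j-\hat D_j)^2$ now yields

$$\|z_j-\hat z_j\|_*^2\le d^2+Cd\,\big(1+\|h\|_*^2+\|z_j-\hat z_j\|_*^2\big),$$

with $C$ independent of $n$. The left side is finite for each $n$, so it tends to zero. ∎

Let $\mathcal A$ be the set of continuous $g:\mathbb T\to\mathbb R^J$ with $\mathcal R+g\subset\mathcal R$. It is closed in the uniform norm and closed under addition. Call a subspace $V\subset\mathbb R^J$ *cheap* if there is a constant vector $a$ such that $a+g\in\mathcal A$ for all continuous $g:\mathbb T\to V$ of sufficiently small norm.

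By repeated addition, a cheap subspace has the following property. For each $M\ge1$ there is a constant vector $a_M=O(M)$ such that $a_M+g\in\mathcal A$ for all continuous $g:\mathbb T\to V$ with $\|g\|\le M$.

The zero subspace is cheap, and so is the sum of two cheap subspaces. Let $V$ be the largest cheap subspace, and put $V_{\mathbb C}=V+\mathrm iV$.

**Lemma 4.** *$Q(\eta,w)\in V_{\mathbb C}$ for all $\eta\in\mathbb C$ and $w\in V_{\mathbb C}$.*

*Proof.* By polarization it suffices to treat $\eta\in\mathbb R$ and $w\in V$. Let $\chi:[0,\infty)\to[0,1]$ be a smooth cutoff with compact support, and put $y=\eta\chi(\tau)e^{-\tau/2}\cos x$. For $|s|\le1$, let $D^s$ solve (B3) with control $(1,sy)$ and initial value $sw\sin x$.

*Step 1: the long-time limit.* We claim that $D^s(\tau,\cdot)$ converges to a constant vector $c(s)$ as $\tau\to\infty$, exponentially fast and together with all derivatives in $(s,x)$.

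Suppose that this holds at the ancestors of $j$. Then $Y_j$ decays exponentially with all such derivatives. By (A2) and the maximum principle, $F=e^{D_j^s}$ stays between two positive constants. Differentiate (A2) in $(s,x)$. Each derivative of $F$ satisfies the same equation with an added source. The source involves derivatives of $F$ of no higher order, with exponentially decaying coefficients. The maximum principle and Gronwall's inequality bound all these derivatives uniformly in $\tau$. So $F$ solves the heat equation on $\mathbb T$ with a source that decays exponentially with all its derivatives. The spectral gap on $\mathbb T$ proves the claim.

Thus $c$ is smooth and $c(0)=0$. Averaging (B3) over $x$ gives

$$c(s)=\frac1{4\pi}\int_0^\infty\!\!\int_{\mathbb T}Q(sy,D_x^s)\,dx\,d\tau .$$

At $s=0$ we have $D^s=0$ and $\partial_sD^s=we^{-\tau/2}\sin x$. Therefore

$$c''(0)=\frac12\int_0^\infty e^{-\tau}Q(\eta\chi(\tau),w)\,d\tau .$$

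*Step 2: a fast copy at each location.* Let $f$ be reachable, and let $s:\mathbb T\to(-1,1)$ be smooth. Take $a=a_M$ with $M\ge\max(1,|w|)$, and set

$$\hat D^n(\tau,x)=f(x)+a+D^{s(x)}(\tau,nx),\qquad\nu^n=\frac1n,\qquad y^n=s(x)y(\tau,nx).$$

Since $V$ is cheap, $\hat D^n(0,\cdot)\in\mathcal R$. On any fixed interval $[0,\tau_1]$, the residual in (B3) is $O(1/n)$ and $\nu^n\hat D^n_x$ is bounded. Apply Lemma 3, and then let $\tau_1\to\infty$. This gives $f+a+c\circ s\in\mathcal R$. By closure, $a+c\circ s\in\mathcal A$ for every continuous $s:\mathbb T\to(-1,1)$.

*Step 3: maximality.* Let $V'$ be the span of $\{c'(s):|s|<1\}$, with basis $c'(s_1),\dots,c'(s_p)$. The map $(t_1,\dots,t_p)\mapsto\sum_lc(t_l)$ takes values in $V'$ and is a local diffeomorphism at $(s_1,\dots,s_p)$. Compose its local inverse with $\sum_lc(s_l)+g$ and apply Step 2 $p$ times. We find

$$pa+\sum_lc(s_l)+g\in\mathcal A$$

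for all small continuous $g:\mathbb T\to V'$. So $V'$ is cheap, and hence $V'\subset V$. In particular $c''(0)\in V$. Letting $\chi\to1$ gives $Q(\eta,w)\in V$. ∎

We cannot assume that $V=\mathbb R^J$, because distinct policies can have related values. For example, $u$ and $2\mathcal Iu-u$ always have the same value. The next lemma shows that Lemma 4 is enough.

**Lemma 5.** *There is a random vector $w\in V_{\mathbb C}$, taking finitely many values, such that $Q(1,w)=0$ and*

$$\mathbb E\,|Y_j(1,w)|^2\ge\kappa^{|j|}\qquad\text{for all }j\in J.$$

*Proof.* Order $J$ so that each node comes after its ancestors. Call $j$ *free* if the coordinate $z_j$, restricted to $V$, is not a linear combination of earlier coordinates. The free coordinates parametrize $V_{\mathbb C}$. Write $\eta_j=Y_j(1,w)$.

*Step 1: the law of $w$.* Let $v\in V_{\mathbb C}$. By Lemma 4, the equation $Q(1,w)=v$ for $w\in V_{\mathbb C}$ is equivalent to its free components. These are solved successively by

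$$w_j=\kappa\eta_j\pm\sqrt{v_j-\kappa(1-\kappa)\eta_j^2},$$

while each non-free coordinate is determined by earlier ones. Choosing the signs by independent fair coins defines a law $\mathbb P_v$. It is weakly continuous in $v$, since the unordered pair of square roots is continuous.

Given the earlier free coordinates of $v$, only finitely many values of $v_j$ make a radicand vanish. Hence, for almost every $v$, no radicand vanishes and $\mathbb P_v$ is the uniform law on the solution set. That law does not refer to the ordering. By continuity, $\mathbb P_0$ does not depend on the ordering either. Let $w$ have law $\mathbb P_0$.

*Step 2: one branch at a time.* Fix a node of depth $k$. By Step 1 we may assume that the branch leading to it is listed first, as $0,1,\dots,k$. In the real Hilbert space $L^2(\mathbb P_0;\mathbb C)$, let $A_j$ be the real affine hull of $1,w_0,\dots,w_{j-1}$, and let $d_j=\operatorname{dist}(0,A_j)$. Since $Y_j(1,\mathbf 1)=1$, we have $\eta_j\in A_j$.

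It therefore suffices to prove the following by induction on $j$: we have $d_j^2\ge\kappa^j$, and some $e\in V$ satisfies $e_0=\dots=e_{j-1}=1$. Both statements are clear for $j=0$.

*Suppose that $j$ is free.* Then $e$ can be adjusted so that also $e_j=1$. Moreover,

$$w_j=\kappa\eta_j+\mathrm i\,\varsigma\sqrt{\kappa(1-\kappa)}\,\eta_j,$$

where $\varsigma$ is a fair sign independent of $w_0,\dots,w_{j-1}$. A point of $A_{j+1}$ has the form $p+t(w_j-\eta_j)$ with $p\in A_j$ and $t\in\mathbb R$. Its squared norm is

$$\mathbb E|p-t(1-\kappa)\eta_j|^2+t^2\kappa(1-\kappa)\,\mathbb E|\eta_j|^2 .$$

Both $p$ and $\eta_j$ have component $d_j$ in the direction of the point of $A_j$ nearest to $0$. The squared norm is thus at least

$$d_j^2\big[(1-t(1-\kappa))^2+t^2\kappa(1-\kappa)\big]=d_j^2\big[\kappa+(1-\kappa)(1-t)^2\big]\ge\kappa d_j^2 .$$

*Suppose that $j$ is not free.* Then $z_j=\sum_{l<j}c_lz_l$ on $V$ for some real $c_l$, and $e_j=\zeta:=\sum_lc_l$. By Lemma 4, $Q_j=\sum_{l<j}c_lQ_l$ on $\mathbb C\times V_{\mathbb C}$. Evaluate the associated bilinear forms at $(1,e)$ and $(1,w)$. Since $Y_l(1,e)=1$ for $l\le j$, we get

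$$(1-\kappa)\zeta w_j+\kappa(\zeta-1)(w_j-\eta_j)=(1-\kappa)w_j .$$

That is, $(\zeta-1)(w_j-\kappa\eta_j)=0$. On the other hand, $Q_j(1,w)=0$ gives

$$\mathbb E|w_j-\kappa\eta_j|^2=\kappa(1-\kappa)\,\mathbb E|\eta_j|^2\ge\kappa(1-\kappa)d_j^2>0 .$$

Hence $\zeta=1$. It follows that $e_j=1$, $w_j\in A_j$ and $d_{j+1}=d_j$. ∎

We can now prove Theorem 3. Let $w\in V_{\mathbb C}$ satisfy $Q(1,w)=0$, and put

$$\eta_j=Y_j(1,w),\qquad r_j(w)=\tfrac12\kappa(1-\kappa)|\eta_j|^2 .$$

For $0\le\tau\le L$ and any constant vector $a$, define

$$R=\sqrt{1+L-\tau},\qquad\nu=\frac1R,\qquad y=\cos x,\qquad D=a+\tau\,r(w)+R\operatorname{Im}(we^{\mathrm ix}). \tag{B4}$$

Then $z=\operatorname{Re}(we^{\mathrm ix})$ and $Y_j=\operatorname{Re}(\eta_je^{\mathrm ix})$. Since $w_j-\kappa\eta_j=\pm\mathrm i\sqrt{\kappa(1-\kappa)}\,\eta_j$, we have

$$Q_j(y,z)=\kappa(1-\kappa)\Big[\big(\operatorname{Im}\eta_je^{\mathrm ix}\big)^2+\big(\operatorname{Re}\eta_je^{\mathrm ix}\big)^2\Big]=2r_j(w).$$

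Together with $R_\tau=-1/(2R)$, this shows that (B4) solves (B3) exactly.

Suppose that $\mathcal R$ contains a constant vector $a^0$. Since $V$ is cheap, we can add $\sqrt{1+L}\operatorname{Im}(we^{\mathrm ix})$ and a constant of size $O(\sqrt L)$ while staying in $\mathcal R$. By Lemma 3, we can then follow (B4) up to $\tau=L$. Finally, we remove the remaining oscillation $\operatorname{Im}(we^{\mathrm ix})$ at the cost of a constant of size $O(1)$. So $\mathcal R$ contains a constant vector

$$a^0+L\,r(w)+O(\sqrt L).$$

Start from $a^0=0$. Perform this operation once for each value of the random vector of Lemma 5, with duration $L$ times the probability of that value. We obtain a constant vector in $\mathcal R$, and hence a reachable profile $f$ within distance one of it. Uniformly in $x$,

$$f_j(x)=\tfrac12\kappa(1-\kappa)\,L\;\mathbb E|\eta_j|^2+O(\sqrt L).$$

Here $\eta_0=1$ and $\mathbb E|\eta_j|^2\ge\kappa^{|j|}$. For large $L$, therefore,

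$$f_j(x)\ge(1-\delta)\kappa^{|j|}f_0(x)>0\qquad\text{for all }j\text{ and }x.$$

Take a control that reaches $f$ at time $T$, and extend it periodically in $x$. In the market of Lemma 1(ii), $(\gamma-1)\ell^{u_j}(0,x)=f_j(x)$ at every node. ∎

### B.5. Proof of Theorem 4

We apply Lemma 2. In terms of $P=(1-\kappa)\psi'$ and $H=(1-\kappa)h$, the stationary system reads

$$P_j'=-P_j^2+\beta\big(P_j-Y_j(H,P)\big)^2 .$$

Take

$$H(x)=\frac{x^3+\sqrt{3/\beta}\,x}{1+x^4},\qquad P_j(0)=0 .$$

Substitution shows that $P_0=x^3/(1+x^4)$. By induction on depth, each $P_j$ is smooth and odd on $\mathbb R$ and nonnegative on $[0,\infty)$. Indeed, $P_j'\ge-P_j^2$ keeps it nonnegative, $\beta<1$ prevents blow-up, and oddness follows from uniqueness.

For $L>0$, put $\psi_j(x)=-(1-\kappa)^{-1}\int_{|x|}^LP_j$, and let $C_0=1/((1-\gamma)(1-\kappa))$. For every $\delta'>0$, Lemma 2 gives a regular market with

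$$\bar\ell^{u_0}\le\frac{C_0}4\log(1+L^4),\qquad\ell^{u_j}(0,0)\ge C_0\int_0^LP_j\,dx-\delta'\quad(j\in J). \tag{B5}$$

Set $x=e^t$, $g_j=xP_j$ and $f_j=xY_j(H,P)$. Then

$$\dot g_j=g_j(1-g_j)+\beta(g_j-f_j)^2 .$$

(i) We have $f_0\to1$ as $t\to\infty$. If $f_j\to1$, then

$$\dot g_j=(1-g_j)\big(\beta+(1-\beta)g_j\big)+o(1)(1+g_j).$$

Since $g_j\ge0$, this forces $g_j\to1$. As $Y_j(1,\mathbf 1)=1$, induction gives $f_j\to1$ and $g_j\to1$ at every node. Thus $\int_0^LP_j\,dx\sim\log L$ for all $j\in J$. Take $L$ large and $\delta'$ small in (B5).

(ii) For plain policy improvement, $f_k=g_{k-1}$. Put $t_k=8k/\beta$. We claim that $g_k\ge1/2$ on $[t_k,\infty)$. This holds for $k=0$. Suppose that it holds for $k-1$. Whenever $t\ge t_{k-1}$ and $g_k\le1/2$, we have

$$\dot g_k\ge\tfrac12g_k+\beta\big(\tfrac12-g_k\big)^2\ge\beta/16 .$$

So $g_k$ reaches $1/2$ by time $t_k$ and cannot return below it, which proves the claim.

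Comparison with the logistic equation now gives $g_k\ge1-e^{-(t-t_k)}$ for $t\ge t_k$. Hence

$$\int_0^LP_k\,dx\ge\log L-8k/\beta-1 .$$

Choose $L$ with $\frac{C_0}4\log(1+L^4)=K$. If $L<1$, the asserted lower bound is negative and there is nothing to prove. Otherwise $C_0\log L\ge K-C_0/4$. Take $\delta'=C_0/2$ in (B5), and take $N$ so large that the asserted bound is negative for $k>N$. For $k\le N$ we obtain

$$\ell^{u_k}(0,0)\ge K-C_0(8k/\beta+2)\ge K-\frac{C_0}{\beta}(8k+2).$$

Finally, $C_0/\beta=1/((1-\gamma)|\kappa|)$.

(iii) For $s\ge1$ we have $s^\kappa\le1$, so $G(s)-1\le\beta(s-1)$. By Theorem 2, the numbers $s_k=\exp\{(1-\gamma)\bar\ell^{u_k}\}$ satisfy $s_k-1\le\beta^k(s_0-1)$. ∎

### B.6. Proof of Corollary 1

For cash, $\varphi^0=0$ is classical, $\ell^0=c^*$ and $\ell^{\mathcal I0}=c^*-c^{\rm my}$. The inequality is then Theorem 1. The other two assertions follow from Theorems 3 and 4(i) with $N=1$ and $\Lambda=\{1\}$. ∎
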